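# Monotone Dual Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Policy Iteration (DPI) alternates between planning, which finds an expert within distance $\alpha$ of the current policy, and imitation, which moves the policy by at most $\beta$. The improvement theorem of Sun et al. credits an iteration with the expert's gain $\Delta$, but it charges a penalty proportional to $\beta/(1-\gamma)^2$, and its proof needs $\beta\ge\alpha$. We replace the imitation step by a state-dependent mixture whose weights come from an optimal stopping problem on the current policy's own Markov chain. For all $\alpha$ and $\beta$, the new step makes no state worse, pays no penalty, and gains at least $\kappa\Delta$ for an explicit $\kappa=\kappa(\alpha,\beta,\gamma)\ge\beta$, with $\kappa=1$ when $\beta\ge\alpha$. This constant is exactly optimal among all trust-region updates. In contrast, updates that use only the on-policy state distribution and the two policies' $Q$-functions can be held to $O(\beta(1-\gamma))\Delta$. We deduce linear convergence at a rate free of the horizon and of distribution mismatch, and we extend the update to tree search and to learned local models.

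## 1 Introduction

Conservative Policy Iteration (CPI) [2] and its trust-region descendants [3, 4] improve a policy in small steps, each guided by one step of lookahead. ExIt [5] and AlphaGo-Zero [6] use a stronger guide: they build a slow expert by search and train a fast reactive policy to imitate it. Sun, Gordon, Boots and Bagnell [1] named this strategy *Dual Policy Iteration* (DPI). In their formulation, a planner finds the best expert $\eta_n$ within distance $\alpha$ of the reactive policy $\pi_n$, which lowers the cost $J$ by $\Delta_n(\alpha)$. An imitation step of length at most $\beta$ then produces $\pi_{n+1}$. Their main result [1, Theorem 4.1] is

$$
J(\pi_{n+1})-J(\pi_n)\le \frac{\beta\varepsilon}{(1-\gamma)^2}-\frac{|\mathbb A_n|}{1-\gamma}-\Delta_n(\alpha).\tag{1}
$$

Here $\mathbb A_n$ is the average disadvantage of $\pi_{n+1}$ against the expert, and $\varepsilon$ is the largest absolute disadvantage over states.

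Eq. 1 leaves open how much of the expert's gain the reactive policy can keep. The penalty may exceed the gain, and we show that the cost can really go up. Also, the proof uses $\mathbb A_n\le0$, which is justified by the feasibility of $\pi_{n+1}=\eta_n$ and so needs $\beta\ge\alpha$. If $\Delta_n(\alpha)>0$ and $\beta\to0$, Eq. 1 fails, because its left side tends to zero.

Later improvement bounds sharpen or generalize the penalty but retain one [7, 8, 9, 10]. Other work shows that the difficulty is real. Efroni et al. [11] prove that mixing with a multi-step lookahead policy improves every state in every MDP only if the mixing weight is one. Agrawal et al. [12] show that distilling a better teacher can hurt the student; their remedy is proved for small steps under a fixed state distribution. Mixing occupancy measures [13, 14] avoids a penalty at one start distribution, but it needs the expert's state distribution and can badly damage individual states.

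In this work we give an imitation step with none of these defects. Imagine that the reactive policy may hand control to the expert for good, at a fee. Deciding when to do so is an optimal stopping problem. We show that its value is matched by a *stationary* mixture of the two policies, and that the fee controls the length of the step. For every $\alpha$ and $\beta$, the resulting update satisfies

$$
V^{\pi_{n+1}}(s)\le V^{\pi_n}(s)\ \text{ for all } s,\qquad J(\pi_{n+1})-J(\pi_n)\le-\kappa(\alpha,\beta)\,\Delta_n(\alpha),
$$

where

$$
\kappa(\alpha,\beta)=\frac{\beta}{\beta+[\alpha-\beta]_+/M},\qquad M=\max\{\alpha,1-\gamma\}.\tag{2}
$$

When $\beta\ge\alpha$ we have $\kappa=1$, and we also recover the $\mathbb A_n$ term of Eq. 1. In that case each iteration multiplies the optimality gap by at most $1-\alpha$.

We also prove lower bounds. No update in the trust region can guarantee more than Eq. 2, for any $\alpha$, $\beta$ and $\gamma$. The family of critic-based updates, which contains the original DPI step, falls short by a factor of order $1/(1-\gamma)$, so a change of update is necessary. Like Eq. 1, our main theorem assumes that the subproblems are solved exactly. It is stated for the class of all stationary policies, and we treat restricted reactive classes and learned models separately.

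## 2 Preliminaries

We consider a finite Markov Decision Process (MDP) $(\mathcal S,\mathcal A,P,c,\rho_0,\gamma)$, with cost $c$ to be minimized and $\gamma\in(0,1)$. Policies are stationary and may be stochastic. We write $V^\pi$ and $Q^\pi$ for the discounted costs-to-go, $A^\pi=Q^\pi-V^\pi$ for the disadvantage, and $\pi^*$ for a policy that is optimal at every state, with value $V^*$. For a distribution $\mu$ and a function $U$ on states, let $\mu U=\sum_s\mu(s)U(s)$. The objective is $J(\pi)=\rho_0V^\pi$. Inequalities between functions are pointwise, and $[x]_+=\max\{x,0\}$.

For nonnegative weights $\nu(a|s)$ we abbreviate $f(s,\nu)=\sum_a\nu(a|s)f(s,a)$ and $P^\nu(s,s')=\sum_a\nu(a|s)P_{s,a}(s')$. For any function $U$ on states, let

$$
Q_U(s,a)=c(s,a)+\gamma P_{s,a}U,\qquad T^\pi U(s)=Q_U(s,\pi),\qquad TU(s)=\min_aQ_U(s,a).
$$

The state distribution of $\pi$ started from $\mu$ is $d_{\pi,\mu}=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}$. As in [1], step lengths are measured by

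$$
D_\mu(\pi,\pi')=\mathbb E_{s\sim d_{\pi,\mu}}\,D_{TV}\big(\pi(\cdot|s),\pi'(\cdot|s)\big).
$$

We drop the subscript $\mu$ when $\mu=\rho_0$.

We use two known facts. The first is the Performance Difference Lemma [2] with an arbitrary baseline. It follows from $V^\pi-U=(I-\gamma P^\pi)^{-1}(T^\pi U-U)$.

**Lemma 2.1.** *For all $\pi$, $U$ and $\mu$, we have $\mu(V^\pi-U)=\frac1{1-\gamma}\mathbb E_{d_{\pi,\mu}}[T^\pi U-U]$. In particular, $T^\pi U\le U$ implies $V^\pi\le U$, and $T^\pi U\ge U$ implies $V^\pi\ge U$.*

**Lemma 2.2** (Achiam et al. [4]). *For all $\pi$ and $\pi'$, we have $D_{TV}(d_\pi,d_{\pi'})\le\frac{\gamma}{1-\gamma}D(\pi,\pi')$.*

## 3 Dual Policy Iteration with Hand-Over

We keep the planning step of DPI (Sec. 3.1), replace its imitation step (Sec. 3.2), and then combine the two (Sec. 3.3).

### 3.1 Updating $\eta$ by Local Planning

Given $\pi_n$, the planner computes

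$$
\eta_n\in\arg\min\{J(\eta):D(\pi_n,\eta)\le\alpha\},\qquad \Delta_n(\alpha)=J(\pi_n)-J(\eta_n).\tag{3}
$$

Our imitation step needs only the following property of the planner's output. Call $(\eta,q)$ an *expert* if $\eta$ is a policy and $q:\mathcal S\times\mathcal A\to\mathbb R$ satisfies

$$
Q_W\le q,\qquad\text{where } W(s)=q(s,\eta).
$$

Thus $W$ is a certified upper bound on $V^\eta$. Any policy with its own $Q$-function is an expert, with $W=V^\eta$. Sec. 5 gives other examples.

### 3.2 Updating $\pi$ via Optimal Stopping

The original imitation step [1, Eq. 5] is

$$
\min_{\pi'}\ \mathbb E_{s\sim d_{\pi_n}}A^{\eta_n}(s,\pi')\quad\text{s.t.}\quad D(\pi_n,\pi')\le\beta.\tag{4}
$$

It scores each action as though the expert would take over afterwards. A policy that moves only part of the way can therefore follow the expert into states where it has not yet learned what to do. We replace $V^{\eta_n}$ by a value that can be attained inside the trust region.

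Fix a policy $\pi$ and an expert $(\eta,q)$. Let $m(a|s)=\min\{\pi(a|s),\eta(a|s)\}$ be their common part, and let $t(s)=D_{TV}(\pi(\cdot|s),\eta(\cdot|s))$. Then

$$
\pi=m+t\,\pi^-,\qquad \eta=m+t\,\eta^+
$$

for some policies $\pi^-$ and $\eta^+$. Where $t(s)=0$ we take both to be $\pi$.

Now run $\pi$, and whenever it disagrees with $\eta$, allow it to hand over to the expert for a fee $R\ge0$. The optimal cost $U_R$ is the solution of

$$
U(s)=Q_U(s,m)+t(s)\min\big\{Q_U(s,\pi^-),\ q(s,\eta^+)+R\big\}.\tag{5}
$$

The right side is a $\gamma$-contraction, so the solution is unique and can be found by value iteration. Eq. 5 involves only the transitions of actions that $\pi$ itself takes.

From $U_R$ we define the saving $g_R$ from handing over, a gate $w_R$, and a stationary policy $\pi^{[R]}$:

$$
\begin{aligned}
g_R(s)&=\big[Q_{U_R}(s,\pi^-)-q(s,\eta^+)-R\big]_+,\qquad w_R(s)=\frac{g_R(s)}{g_R(s)+(1-\gamma)R},\\
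\pi^{[R]}(\cdot|s)&=(1-w_R(s))\,\pi(\cdot|s)+w_R(s)\,\eta(\cdot|s),
\end{aligned}\tag{6}
$$

with the convention $0/0=0$. The gate has a simple meaning. Compared with handing over, keeping one's own action loses $g_R$. Taking a single expert action postpones the fee by one step, and so saves at least $(1-\gamma)R$. The weight $w_R$ balances these two amounts.

**Lemma 3.1.** *For each $s$, the map $R\mapsto w_R(s)$ is continuous and nonincreasing on $[0,\infty)$, and it vanishes for large $R$.*

The *hand-over update with radius $\beta$* returns $\pi^{[R]}$ for the smallest $R\ge0$ such that $D(\pi,\pi^{[R]})=\mathbb E_{d_\pi}[t\,w_R]\le\beta$. By Lemma 3.1 this fee exists and can be located by bisection, and either $R=0$ or $D(\pi,\pi^{[R]})=\beta$. The next theorem describes what the update achieves.

**Theorem 3.2.** *For every policy $\pi$, expert $(\eta,q)$ and fee $R\ge0$,*

$$
T^{\pi^{[R]}}U_R\le U_R,\qquad V^{\pi^{[R]}}\le U_R\le\min\{V^\pi,\ W+R\}.\tag{7}
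$$

*Let $\mu$ be any start distribution and let $\alpha,\beta\in(0,1]$. Suppose that $D_\mu(\pi,\eta)\le\alpha$, and that either $R=0$ or $D_\mu(\pi,\pi^{[R]})=\beta$. Then $u=\mu(V^\pi-U_R)$ satisfies*

$$
R\le\Big[\frac1\beta-\frac1\alpha\Big]_+u,\qquad u\ge\kappa(\alpha,\beta)\,\mu(V^\pi-W).\tag{8}
$$

Lemma 3.1 and Theorem 3.2 are proved in Appendices A.1 and A.2. Note that $\pi^{[R]}$ does not depend on $\mu$. A single policy therefore satisfies Eq. 8 for all start distributions at once, each with its own step length.

### 3.3 Combining the Updates on $\eta$ and $\pi$

Let $\alpha\in(0,1]$ and $\beta\in(0,1)$. One iteration of *Monotone DPI* proceeds as follows.

1. Compute $\eta_n$ from Eq. 3.
2. Apply the hand-over update with radius $\beta$ to $\pi_n$ and $(\eta_n,Q^{\eta_n})$, and call the result $\bar\pi_n$. If $\beta<\alpha$, set $\pi_{n+1}=\bar\pi_n$.
3. If $\beta\ge\alpha$, the fee is zero, and by Eq. 7 the policy $\bar\pi_n$ also solves Eq. 3. Replace $\eta_n$ by $\bar\pi_n$, and spend the remaining radius on a CPI step:
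$$\pi_{n+1}=(1-\theta)\eta_n+\theta\pi_n^*,\qquad \theta=\frac{\beta-\alpha}{1-\alpha},$$
where $\pi_n^*$ is greedy for $Q^{\eta_n}$.

**Connections to previous work.** **(a)** At $R=0$ the gate is a hard switch. Eq. 7 then expresses the classical principle behind policy switching [15], interruption of options [16] and aggregation of several oracles [17]. These methods do not control the step length, which is the role of the fee and the fractional gate. **(b)** A constant gate gives the conservative mixture of CPI, which can fail for experts that look ahead [11]. Safe Policy Iteration [7] uses state-dependent weights, but chooses them to optimize a penalized one-step bound. **(c)** Costs for switching or for calling an expert have been used as regularizers [18, 19], and stopping problems along a fixed chain are standard [20]. To our knowledge, the conversion in Eq. 6 and the guarantee in Eq. 8 are new.

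## 4 Analysis of Policy Improvement

Following [1], let $\mathbb A_n=\mathbb E_{s\sim d_{\pi_n}}A^{\eta_n}(s,\pi_{n+1})$ and $\varepsilon=\max_s|A^{\eta_n}(s,\pi_{n+1})|$. Our main result is the following.

**Theorem 4.1.** *For all $\alpha\in(0,1]$ and $\beta\in(0,1)$, an iteration of Monotone DPI has the following properties.*

**(a)** *$D(\pi_n,\pi_{n+1})\le\beta$, and $V^{\pi_{n+1}}(s)\le V^{\pi_n}(s)$ for every state $s$.*

**(b)** *$J(\pi_{n+1})-J(\pi_n)\le-\kappa(\alpha,\beta)\,\Delta_n(\alpha)$.*

**(c)** *For every state $s$,*
$$V^{\pi_{n+1}}(s)-V^{\eta_n}(s)\le\Big[\frac1\beta-\frac1\alpha\Big]_+\big(J(\pi_n)-J(\pi_{n+1})\big).$$

**(d)** *If $\beta\ge\alpha$, then*
$$
J(\pi_{n+1})-J(\pi_n)\le-\Delta_n(\alpha)-\left[\frac{|\mathbb A_n|}{1-\gamma}-\frac{\gamma\beta\varepsilon}{(1-\gamma)^2}\right]_+ .
$$

The proof is in Appendix A.3. Part (d) implies Eq. 1 for the new iterate. It is stronger because the penalty can now cancel only the $\mathbb A_n$ term, and never any part of $\Delta_n(\alpha)$. Part (b) also covers $\beta<\alpha$, where Eq. 1 can fail. In that range $\kappa\ge\beta M/\alpha\ge\beta$, so a step of length $\beta$ keeps at least a fraction $\beta$ of the expert's gain, however long the horizon. Part (c) says that an iteration either makes substantial progress or ends with a policy nearly as good as the expert at *every* state, including states that $\pi_n$ never visits.

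Nothing is lost by abandoning Eq. 4. Its solution can itself be passed to the hand-over update as an expert. The fee is then zero, and the output is at least as good as both that solution and $\pi_n$ at every state. Keeping the better of this output and $\pi_{n+1}$ preserves (a) and (b), and is never worse than the original step.

We next turn to global performance. When $\Delta_n(\alpha)$ and $|\mathbb A_n|$ are at most $\xi$, Sun et al. bound $J(\eta_n)-J(\pi^*)$ by a quantity of order $\|d_{\pi^*}/\rho_0\|_\infty\,\xi/(\beta(1-\gamma)^2)$. For a planner that ranges over all stationary policies, neither the mismatch coefficient nor the horizon is needed.

**Theorem 4.2.** *Every solution of Eq. 3 satisfies $J(\eta_n)-J(\pi^*)\le\frac{1-\alpha}{\alpha}\Delta_n(\alpha)$. Monotone DPI satisfies*

$$
J(\pi_n)-J(\pi^*)\le\big(1-\alpha\,\kappa(\alpha,\beta)\big)^n\big(J(\pi_0)-J(\pi^*)\big).
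$$

The proof is in Appendix A.4. With $\alpha=\beta$ the contraction factor is $1-\beta$. By Theorem 6.1, no step of length $\beta$ can guarantee a smaller factor. For comparison, the known factor for exact CPI with step size $\beta$ is $1-\beta(1-\gamma)$, in the maximum norm [21]. Theorem 4.2 counts calls to the planner and does not bound the cost of a call.

A restricted reactive class may not contain the gated mixture. In that case $U_R$ can serve as the imitation target.

**Proposition 4.3.** *Let $U_R$ be the hand-over value from Step 2. Let $\pi'$ be any policy with $D(\pi_n,\pi')\le\beta$, and let $\ell=[T^{\pi'}U_R-U_R]_+$. Then*

$$
J(\pi')-J(\pi_n)\le-\kappa(\alpha,\beta)\Delta_n(\alpha)+\frac{\mathbb E_{d_{\pi_n}}\ell}{1-\gamma}+\frac{\gamma\beta\max_s\ell(s)}{(1-\gamma)^2}.
$$

The proof is in Appendix A.3. The loss $\ell$ is convex in $\pi'$, and by Eq. 7 it vanishes at the feasible policy $\bar\pi_n$. A penalty therefore arises only from approximation error.

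## 5 Two Further Instances

Theorem 3.2 applies to any expert. We now use it with tree search (Sec. 5.1) and adapt it to a learned local model (Sec. 5.2).

### 5.1 Updating $\eta$ with Tree Search

An idealized version of ExIt runs an exact search of depth $h\ge1$ with $V^{\pi_n}$ at the leaves. The action values at the root are $q=Q_{T^{h-1}V^{\pi_n}}$, and $\eta_n$ is greedy for $q$. This pair is an expert, because $W=T^hV^{\pi_n}\le T^{h-1}V^{\pi_n}$.

**Theorem 5.1.** *Let $\pi_{n+1}$ be the hand-over update of $\pi_n$ with radius $\beta\in(0,1]$ for this expert. Then $V^{\pi_{n+1}}\le V^{\pi_n}$ for all $n$, and*

$$
\max\big\{J(\pi_n)-J(\pi^*),\ \beta\|V^{\pi_n}-V^*\|_\infty\big\}\le\big(1-\beta(1-\gamma^h)\big)^n\,\|V^{\pi_0}-V^*\|_\infty .
$$

The proof is in Appendix A.5. For $h>1$, no constant mixing weight in $(0,1)$ guarantees monotonicity [11, Theorem 1]. The gate guarantees it at every step length, and deeper search still speeds up convergence.

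### 5.2 Updating $\eta$ and $\pi$ with a Learned Local Model

Assume $c\in[0,1]$ and let $H=1/(1-\gamma)$. Suppose the learned model $\hat P$ comes with known error bars $\sigma(s,a)\ge D_{TV}(\hat P_{s,a},P_{s,a})$. For a policy $\nu$, let $\delta(\nu)=\mathbb E_{s\sim d_\nu}\sigma(s,\nu)$. We use the pessimistic backup familiar from offline RL [22, 23]:

$$
\hat Q_U(s,a)=\min\big\{H,\ c(s,a)+\gamma\hat P_{s,a}U+\gamma H\sigma(s,a)\big\}.
$$

The *model-based hand-over update* uses $\min\{\hat Q_U,\ q+R\}$ in place of $Q_U$ in Eqs. 5 and 6. As in [1], trust regions are measured under the true $d_{\pi_n}$. For planning, let $W^\nu$ be the solution of $W=\hat Q_W(\cdot,\nu)$.

**Theorem 5.2.** *For any expert $(\eta,q)$ with $q\ge0$ and $D(\pi_n,\eta)\le\alpha$, the model-based hand-over update with radius $\beta$ satisfies*

$$
J(\pi_{n+1})-J(\pi_n)\le-\kappa(\alpha,\beta)\big(J(\pi_n)-\rho_0W\big)+2\gamma H^2\delta(\pi_n).\tag{9}
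$$

*In particular, let $\eta$ minimize $\rho_0W^\eta$ subject to $D(\pi_n,\eta)\le\alpha$, and let $q=\hat Q_{W^\eta}$. Then, for every $\nu$ with $D(\pi_n,\nu)\le\alpha$,*

$$
J(\pi_{n+1})-J(\pi_n)\le-\kappa(\alpha,\beta)\big(J(\pi_n)-J(\nu)-2\gamma H^2\delta(\nu)\big)+2\gamma H^2\delta(\pi_n).
$$

The proof is in Appendix A.6. In Eq. 9 the model is charged only under $\pi_n$, although $\pi_{n+1}$ may visit very different states. The learned-model bound of [1, Theorem 3.1] loses a term of order $\alpha/(1-\gamma)^2$ even when the model is perfect. Our error terms vanish with $\sigma$, but we assume error bars. Theorem 6.3 shows that a small average error alone is not enough for Eq. 9.

### 5.3 Additional Related Work

Policy mirror descent attains the rate $\gamma$ [24], and the rate $\gamma^h$ with lookahead [25]. Both results use step sizes that are allowed to grow without bound, so they impose no fixed trust region. Theorem 5.1 gives the rate $\gamma^h$ at $\beta=1$ and extends it to every smaller radius. Trust Region Policy Distillation [10] also builds an intermediate teacher near the student. That teacher is a constant mixture, and the analysis concerns the distillation objective rather than the task cost.

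## 6 Lower Bounds

We now show that $\kappa$ cannot be improved, and that earlier updates do not satisfy Theorem 4.1. The constructions are in Appendices A.7–A.9.

### 6.1 Comparison to All Trust-Region Updates

**Theorem 6.1.** *For all $\gamma\in(0,1)$ and $\alpha\in(0,1]$, there are a two-state MDP and a policy $\pi_n$ with $\Delta_n(\alpha)=J(\pi_n)-J(\pi^*)>0$ such that, for every $\beta\in(0,1]$,*

$$
\max\{J(\pi_n)-J(\pi'):D(\pi_n,\pi')\le\beta\}=\kappa(\alpha,\beta)\,\Delta_n(\alpha).
$$

The competitor $\pi'$ may use the entire MDP and need not be monotone. Hence improvement at every state costs nothing in the worst-case constant.

### 6.2 Comparison to the Original Step and to Occupancy Mixing

The *occupancy mixture* with weight $\theta$ is the policy $\pi'(a|s)\propto(1-\theta)d_\pi(s)\pi(a|s)+\theta d_\eta(s)\eta(a|s)$. It is classical that $J(\pi')=(1-\theta)J(\pi)+\theta J(\eta)$ [13]. When $d_\eta$ is available, this gives another route to bounds on $J$ alone, but it does not give monotonicity at every state.

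**Proposition 6.2.**

**(a)** *There is a three-state MDP with $\gamma=0.9$, $\alpha=0.19$ and $\Delta_n(\alpha)=10.1$ in which the exact solution of Eq. 4 raises $J$ by $8.1$, for every $\beta\in[0.19,0.9]$.*

**(b)** *For every $\gamma$, there is a three-state MDP with costs in $[0,1]$, an optimal expert, and a state $s$ with $\rho_0(s)=1/2$ and $V^\pi(s)=1$, in which every occupancy mixture has $V^{\pi'}(s)\ge\frac{\gamma\theta(1-\theta)}{2(1-\gamma)}$.*

### 6.3 Comparison to Critic-Based Updates

Call a deterministic update *critic-based* if it returns a policy in the trust region and depends only on

$$
(\gamma,\alpha,\beta,c,\rho_0,\pi_n,\eta_n,d_{\pi_n},Q^{\pi_n},Q^{\eta_n})
$$

and on a model $\hat P$ without error bars. Eq. 4 is critic-based. So is a single exact step of CPI, TRPO, Safe Policy Iteration or policy switching, when confined to the trust region.

**Theorem 6.3.** *Let $\gamma\ge4/5$, $0<\beta\le1/8$, $3\beta+1-\gamma\le\alpha\le1$ and $\delta>0$. For every critic-based update there is an instance with costs in $[0,1]$ in which $\eta_n$ solves Eq. 3, $\Delta_n(\alpha)\ge1/2$,*

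$$
\mathbb E_{s\sim d_{\pi_n},\,a\sim\pi_n}D_{TV}(\hat P_{s,a},P_{s,a})\le\delta,
$$

*and yet*

$$
J(\pi_n)-J(\pi_{n+1})\le32\,\beta(1-\gamma)\,\Delta_n(\alpha).
$$

The hand-over update gains at least $\beta\Delta_n(\alpha)$ on every instance. Its only additional input is the transitions of the actions that $\pi_n$ takes. That input is therefore worth a factor of order $1/(1-\gamma)$.

## 7 Conclusion

We determined the exact worst-case fraction of a planner's gain that one trust-region step can retain. An optimal stopping update attains this fraction while making no state worse. It removes the penalty from the DPI improvement theorem, covers all pairs of radii, and gives linear convergence with either a local planner or tree search.

Two questions remain. The factor $1-\beta$ is optimal for a single step, but we do not know the optimal total number of monotone steps. It would also be useful to know which function classes allow $U_R$ and the gate to be learned from samples without pointwise error bars.

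## A Missing Proofs

### A.1 Proof of Lemma 3.1

Let $F_RU$ denote the right side of Eq. 5. The operator $F_R$ is monotone and is a $\gamma$-contraction. For $r\ge0$ we have $F_RU\le F_{R+r}U$ and $F_{R+r}(U+r)\le F_RU+r$. Iterating $F_{R+r}$ from $U_R$ and from $U_R+r$ gives

$$
U_R\le U_{R+r}\le U_R+r.
$$

Thus $Q_{U_R}$ increases by an amount in $[0,r]$ when $R$ increases by $r$. It follows that $g_R$ is continuous and nonincreasing in $R$. Since $U_R\le T^\pi U_R$, Lemma 2.1 gives $U_R\le V^\pi$, so $g_R=0$ for large $R$.

These properties pass to $w_R$ on $(0,\infty)$. At $R=0$ there are two cases. If $g_0(s)>0$, then $w_R(s)\to1=w_0(s)$ as $R\downarrow0$. If $g_0(s)=0$, then $g_R(s)=w_R(s)=0$ for all $R$. $\square$

### A.2 Proof of Theorem 3.2

Write $U,g,w,\pi'$ for $U_R,g_R,w_R,\pi^{[R]}$.

*Step 1: comparison with $\pi$.* Eq. 5 says that $U=T^\pi U-tg$. By Lemma 2.1, $U\le V^\pi$ and

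$$
u=\frac1{1-\gamma}\,\mathbb E_{d_{\pi,\mu}}[t\,g]\ge0.\tag{10}
$$

*Step 2: comparison with the expert.* We have $W=q(\cdot,m)+t\,q(\cdot,\eta^+)$. Bound the minimum in Eq. 5 by its second argument and use $q\ge Q_W$:

$$
U-W\le(Q_U-q)(\cdot,m)+tR\le\gamma P^m(U-W)+tR.
$$

Let $K=(I-\gamma P^m)^{-1}$. Since $0\le P^m\le P^\pi$ entrywise, we have $0\le K\le(I-\gamma P^\pi)^{-1}$. Hence $U-W\le R\,Kt$.

We bound $Kt$ in two ways. First, $t\le1-\gamma(1-t)=(I-\gamma P^m)\mathbf 1$, so $Kt\le1$. Second, $\mu Kt\le\mu(I-\gamma P^\pi)^{-1}t=D_\mu(\pi,\eta)/(1-\gamma)$. Therefore

$$
U\le W+R,\qquad \mu(U-W)\le R\min\Big\{1,\frac{\alpha}{1-\gamma}\Big\}=\frac{R\alpha}{M}.\tag{11}
$$

*Step 3: the gated policy attains $U$.* By Eq. 11, $Q_U\le Q_W+\gamma R\le q+\gamma R$. Since $\pi'=m+t\,[(1-w)\pi^-+w\eta^+]$,

$$
T^{\pi'}U\le Q_U(\cdot,m)+t\Big[(1-w)\,Q_U(\cdot,\pi^-)+w\big(q(\cdot,\eta^+)+\gamma R\big)\Big].\tag{12}
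$$

We claim that the bracket equals the minimum in Eq. 5. Where $g=0$, we have $w=0$, and both equal $Q_U(\cdot,\pi^-)$. Where $g>0$, the bracket is

$$
q(\cdot,\eta^+)+R+(1-w)g-w(1-\gamma)R=q(\cdot,\eta^+)+R,
$$

by the definition of $w$. This proves the claim. So $T^{\pi'}U\le U$, and Lemma 2.1 gives $V^{\pi'}\le U$. Together with Steps 1 and 2, this proves Eq. 7.

*Step 4: the step length bounds the fee.* The first inequality of Eq. 8 is immediate if $R=0$, so let $R>0$. Then $w<1$ and $g=(1-\gamma)R\,w/(1-w)$. Let $\bar\alpha=\mathbb E_{d_{\pi,\mu}}[t]\le\alpha$. By assumption $\mathbb E_{d_{\pi,\mu}}[tw]=\beta>0$, so $\bar\alpha>\beta$.

Apply Jensen's inequality to the convex function $x/(1-x)$ under the distribution $d_{\pi,\mu}(s)t(s)/\bar\alpha$. Eq. 10 then gives

$$
u=R\,\mathbb E_{d_{\pi,\mu}}\Big[t\,\frac{w}{1-w}\Big]\ge R\,\bar\alpha\,\frac{\beta/\bar\alpha}{1-\beta/\bar\alpha}=\frac{R}{1/\beta-1/\bar\alpha}.
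$$

Hence $R\le(1/\beta-1/\bar\alpha)u\le(1/\beta-1/\alpha)u$.

*Step 5: conclusion.* By Eq. 11 and Step 4,

$$
\mu(V^\pi-W)\le u+\frac{R\alpha}{M}\le u\Big(1+\frac{[\alpha-\beta]_+}{\beta M}\Big)=\frac{u}{\kappa(\alpha,\beta)}.\qquad\square
$$

### A.3 Proofs of Theorem 4.1 and Proposition 4.3

Apply Theorem 3.2 with $\mu=\rho_0$ and $W=V^{\eta_n}$. It gives $V^{\bar\pi_n}\le\min\{V^{\pi_n},V^{\eta_n}+R\}$ and

$$
J(\pi_n)-J(\bar\pi_n)\ge u\ge\kappa\,\Delta_n(\alpha),\qquad R\le[1/\beta-1/\alpha]_+\,u.
$$

Also $D(\pi_n,\bar\pi_n)\le\beta$ by construction. This proves (a)–(c) when $\beta<\alpha$.

Now let $\beta\ge\alpha$. Every gated mixture is within distance $D(\pi_n,\eta_n)\le\alpha\le\beta$ of $\pi_n$, so $R=0$. Thus $\bar\pi_n$ is feasible for Eq. 3 and is no worse than $\pi_n$ or the planner's output at any state. After the replacement in Step 3, $\eta_n$ still solves Eq. 3 and satisfies $V^{\eta_n}\le V^{\pi_n}$. By convexity of total variation,

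$$
D(\pi_n,\pi_{n+1})\le(1-\theta)\alpha+\theta=\beta.
$$

Let $f(s)=A^{\eta_n}(s,\pi_{n+1})=\theta\min_aA^{\eta_n}(s,a)$, which lies in $[-\varepsilon,0]$. Since $f\le0$, Lemma 2.1 gives $V^{\pi_{n+1}}\le V^{\eta_n}\le V^{\pi_n}$. This proves (a)–(c). Since $f$ takes values in an interval of length $\varepsilon$, Lemmas 2.1 and 2.2 give

$$
(1-\gamma)\big(J(\pi_{n+1})-J(\eta_n)\big)=\mathbb E_{d_{\pi_{n+1}}}f\le\min\Big\{0,\ -|\mathbb A_n|+\frac{\gamma\beta\varepsilon}{1-\gamma}\Big\}.
$$

Divide by $1-\gamma$ and add $J(\eta_n)-J(\pi_n)=-\Delta_n(\alpha)$ to obtain (d).

For Proposition 4.3, the same two lemmas give

$$
(1-\gamma)\big(J(\pi')-\rho_0U_R\big)\le\mathbb E_{d_{\pi'}}\ell\le\mathbb E_{d_{\pi_n}}\ell+\frac{\gamma\beta}{1-\gamma}\max_s\ell(s).
$$

Combine this with $\rho_0U_R-J(\pi_n)=-u\le-\kappa\,\Delta_n(\alpha)$. $\square$

### A.4 Proof of Theorem 4.2

Let $j_n=J(\pi_n)-J(\pi^*)$. For the analysis only, apply the hand-over update with radius $\alpha$ to $\pi_n$ and the expert $(\pi^*,Q^{\pi^*})$, which is at distance at most $1$. The output is feasible for Eq. 3. By Theorem 3.2 it gains at least $\kappa(1,\alpha)j_n=\alpha j_n$. Hence $\Delta_n(\alpha)\ge\alpha j_n$, and

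$$
J(\eta_n)-J(\pi^*)=j_n-\Delta_n(\alpha)\le\frac{1-\alpha}{\alpha}\Delta_n(\alpha).
$$

Theorem 4.1(b) now gives $j_{n+1}\le(1-\alpha\kappa(\alpha,\beta))j_n$. $\square$

### A.5 Proof of Theorem 5.1

Monotonicity follows from Eq. 7. Let $e_n=\|V^{\pi_n}-V^*\|_\infty$ and $j_n=J(\pi_n)-J(\pi^*)$, and let $R_n$ be the fee at iteration $n$. Theorem 3.2 with $\alpha=1$ gives

$$
V^{\pi_{n+1}}\le T^hV^{\pi_n}+R_n,\qquad \beta R_n\le(1-\beta)(j_n-j_{n+1}).
$$

Since $V^{\pi_{n+1}}\ge V^*$ and $T$ is a $\gamma$-contraction, the first inequality gives $e_{n+1}\le\gamma^he_n+R_n$.

Define $\Phi_n=\beta e_n+(1-\beta)j_n$. Since $0\le j_n\le e_n$, we have $\max\{j_n,\beta e_n\}\le\Phi_n\le e_n$. Therefore

$$
\Phi_{n+1}\le\beta\gamma^he_n+(1-\beta)j_n=\Phi_n-\beta(1-\gamma^h)e_n\le\big(1-\beta(1-\gamma^h)\big)\Phi_n.
$$

Iterate this and use $\Phi_0\le e_0$. $\square$

### A.6 Proof of Theorem 5.2

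Write $\pi=\pi_n$, $e=2\gamma H\sigma$, and

$$
\mathcal E=\rho_0(I-\gamma P^\pi)^{-1}e(\cdot,\pi)=2\gamma H^2\delta(\pi).
$$

If $0\le U\le H$, then $|\hat P_{s,a}U-P_{s,a}U|\le H\sigma(s,a)$ and $Q_U\le H$. Hence

$$
Q_U\le\hat Q_U\le Q_U+e.\tag{13}
$$

The modified operator in Eq. 5 is monotone, is a $\gamma$-contraction, and maps $[0,H]^{\mathcal S}$ to itself. It also satisfies the two inequalities for $F_R$ in Appendix A.1. Let $U$ be its fixed point and let $B=\min\{\hat Q_U,q+R\}$. Then $B$ increases by an amount in $[0,r]$ when $R$ increases by $r$, and $g=0$ for $R\ge H$. So Lemma 3.1 still holds, and the chosen fee has either $R=0$ or step length exactly $\beta$.

Since $B\le q+R$, the modified Eq. 5 gives $U\le W+R$ directly. Thus $Q_U\le q+\gamma R$, and together with Eq. 13,

$$
Q_U\le B\le Q_U+e.
$$

We now repeat the steps of Appendix A.2, with $\hat u=\rho_0(V^\pi-U)+\mathcal E$.

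1. We have $U=B(\cdot,\pi)-tg\le T^\pi U+e(\cdot,\pi)-tg$. Lemma 2.1 gives $\hat u\ge\frac1{1-\gamma}\mathbb E_{d_\pi}[tg]\ge0$.
2. We have $U-W\le\gamma P^m(U-W)+e(\cdot,\pi)+tR$. Applying $\rho_0K$ gives $\rho_0(U-W)\le\mathcal E+R\alpha/M$.
3. Eq. 12 holds with $B$ in place of $Q_U$ on its right side, and that side again equals $U$. Hence $V^{\pi_{n+1}}\le U$.
4. The Jensen argument, applied to item 1, gives $R\le[1/\beta-1/\alpha]_+\hat u$.

By items 2 and 4, $\rho_0(V^\pi-W)\le\hat u+R\alpha/M\le\hat u/\kappa$. By item 3, $J(\pi)-J(\pi_{n+1})\ge\hat u-\mathcal E$. This proves Eq. 9.

For the second statement, each $W^\nu$ is the fixed point of a contraction on $[0,H]^{\mathcal S}$. By Eq. 13, $(\nu,\hat Q_{W^\nu})$ is an expert with value $W^\nu$, and $W^\nu\le T^\nu W^\nu+e(\cdot,\nu)$. The choice of $\eta$ and Lemma 2.1 give

$$
\rho_0W^\eta\le\rho_0W^\nu\le J(\nu)+2\gamma H^2\delta(\nu).
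$$

Substitute this in Eq. 9. $\square$

### A.7 Proof of Theorem 6.1

Since $1-\gamma\le M\le1$, there is an $r\in[0,1]$ with $1-\gamma r=(1-\gamma)/M$. The MDP has states $x$ and $z$ and actions $0$ and $1$, with $\rho_0(x)=\alpha/M$.

- State $z$ is absorbing and costs $1$ under both actions.
- At $x$, action $1$ costs $0$ and stays at $x$.
- At $x$, action $0$ costs $1$. It stays at $x$ with probability $r$ and otherwise moves to $z$.

Let $\pi_n$ always take action $0$. Then $d_{\pi_n}(x)=\rho_0(x)(1-\gamma)/(1-\gamma r)=\alpha$.

A policy that takes action $1$ at $x$ with probability $p$ gains

$$
\frac{\rho_0(x)\,p}{1-\gamma(p+(1-p)r)}=\frac{\rho_0(x)}{1-\gamma}\cdot\frac{p}{p+(1-p)/M}.
$$

This is increasing in $p$ and does not depend on the action at $z$. The optimal choice $p=1$ is feasible for Eq. 3, so $\Delta_n(\alpha)=\rho_0(x)/(1-\gamma)=J(\pi_n)-J(\pi^*)$. Within distance $\beta$, the largest feasible $p$ is $\min\{1,\beta/\alpha\}$. At that value the last fraction equals $\kappa(\alpha,\beta)$. $\square$

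### A.8 Proof of Proposition 6.2

**(a)** The states are $s_0,s_1,s_2$, with $\rho_0=(0.9,0,0.1)$. At $s_0$ both actions are free; action $0$ leads to $s_1$ and action $1$ leads to $s_2$. The other two states are absorbing. Actions $(0,1)$ cost $(3,0)$ at $s_1$ and $(4,2)$ at $s_2$.

Let $\pi_n$ always take action $0$, so that $d_{\pi_n}=(0.09,0.81,0.1)$. If $p_i$ is the probability of action $1$ at $s_i$, then

$$
J=8.1\big[3(1-p_0)(1-p_1)+p_0(4-2p_2)\big]+(4-2p_2).
$$

In particular $J(\pi_n)=28.3$. Within distance $0.19$ we have $p_1<1/3$, so $J\ge18.2$, with equality exactly when $p_0=p_2=1$. That choice uses the whole radius. Hence $\eta_n$ is the policy $(p_0,p_1,p_2)=(1,0,1)$, and $\Delta_n(\alpha)=10.1$.

The differences $Q^{\eta_n}(s_i,0)-Q^{\eta_n}(s_i,1)$ are $9$, $3$ and $2$. Eq. 4 therefore spends its radius on $s_0$, then on $s_1$, and only then on $s_2$. For $\beta\in[0.19,0.9]$ its solution has $p_0=1$ and $p_2=0$, so $J=36.4$.

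**(b)** The states are $s_0$, $s_1$ and a free absorbing state $z$, and $\rho_0$ is uniform on $\{s_0,s_1\}$. At $s_0$ and $s_1$, action $0$ costs $1$ and action $1$ is free. State $s_1$ is absorbing. From $s_0$, action $0$ leads to $z$ and action $1$ leads to $s_1$.

Let $\pi$ always take action $0$ and let $\eta$ always take action $1$. Then $\eta$ is optimal and $V^\pi(s_0)=1$. Also $d_\pi(s_0)=d_\eta(s_0)$, $d_\pi(s_1)=1/2$ and $d_\eta(s_1)=(1+\gamma)/2$. The occupancy mixture takes action $1$ at $s_0$ with probability $\theta$, and action $0$ at $s_1$ with probability $(1-\theta)/(1+\theta\gamma)\ge(1-\theta)/2$. The bound on $V^{\pi'}(s_0)$ follows. $\square$

### A.9 Proof of Theorem 6.3

Let $r=3-2/\gamma$. Then $r\in[1/2,1)$ and $3(1-\gamma)+\gamma r=1$. Also $r\le\gamma^2$, because $\gamma^2-r=(1-\gamma)^2(2+\gamma)/\gamma$. Fix an integer $N\ge\max\{1/(1-\gamma),1/\delta\}$.

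*The instances.* For each $k\in\{1,\dots,N\}$ we define an MDP on the states $x_1,\dots,x_N,y,z$, with $\rho_0(x_i)=8\beta/N$ and $\rho_0(y)=1-8\beta$.

- State $z$ is absorbing and free under both actions.
- At every other state, action $1$ is free and leads to $x_k$.
- At $y$, action $0$ costs $r$ and leads to $z$.
- At $x_k$, action $0$ costs $3(1-\gamma)$ and leads to $y$.
- At $x_i$ with $i\ne k$, action $0$ costs $3(1-\gamma)$. It leads to a uniformly random state of $\{x_1,\dots,x_N\}$ with probability $r$, and otherwise to $z$.

Let $\pi_n$ always take action $0$. Let $\eta_n$ take action $1$ everywhere except at $z$.

*The inputs of the update do not depend on $k$.* We have $V^{\eta_n}=0$, so $Q^{\eta_n}=c$. The Bellman equations give $V^{\pi_n}(x_i)=1$ for all $i$ and $V^{\pi_n}(y)=r$. Hence $Q^{\pi_n}(s,1)=\gamma$ for $s\ne z$.

All the states $x_i$ have the same inflow under $\pi_n$. So $d_{\pi_n}(x_i)=\zeta/N$, where $\zeta=8\beta(1-\gamma)+\gamma r(1-1/N)\zeta$. Solving,

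$$
\zeta=\frac{8\beta(1-\gamma)}{3(1-\gamma)+\gamma r/N}\in\Big[2\beta,\frac{8\beta}3\Big],\qquad d_{\pi_n}(y)=(1-\gamma)(1-8\beta)+\frac{\gamma\zeta}{N}\le1-\gamma.
$$

Thus $D(\pi_n,\eta_n)\le3\beta+1-\gamma\le\alpha$. Since $\eta_n$ has zero cost, it solves Eq. 3, and $\Delta_n(\alpha)=J(\pi_n)\ge r\ge1/2$.

Let $\hat P$ treat every pair $(x_i,0)$ as in the case $i\ne k$, and let it send all other pairs to $z$. This model does not depend on $k$. Under $\pi_n$ it errs only at $x_k$, so its average error is at most $1/N\le\delta$.

*Choice of $k$.* The update returns the same policy $\pi'$ for every $k$. Let $p_i=\pi'(1|x_i)$. The trust region gives $\frac{\zeta}{N}\sum_ip_i\le\beta$, so some $k$ has $p_k\le1/2$. Consider the MDP with this $k$, and write $V=V^{\pi'}$ and $v=V(x_k)$.

We claim that $v\ge\gamma$. Suppose instead that $v<\gamma$. Since $V(y)\ge\min\{r,\gamma v\}$,

$$
Q^{\pi'}(x_k,0)\ge\min\{1,\ 3(1-\gamma)+\gamma^2v\}\ge v+(1-\gamma).
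$$

Also $Q^{\pi'}(x_k,1)=v-(1-\gamma)v$. Averaging over the two actions gives

$$
v\ge v+(1-\gamma)\big(1-p_k(1+v)\big)>v,
$$

which is a contradiction.

*The gain is small.* Since $v\ge\gamma$, action $1$ has cost-to-go at least $\gamma^2$ at every state other than $z$. In particular $V(y)\ge\min\{r,\gamma^2\}=r$, so nothing is gained at $y$.

Let $v_{\min}=\min_iV(x_i)$, and suppose that $v_{\min}<\gamma^2$. The minimum is then attained at some $i\ne k$. At that state action $1$ has cost-to-go above $v_{\min}$, and action $0$ has cost-to-go at least

$$
3(1-\gamma)+\gamma r\,v_{\min}=v_{\min}+3(1-\gamma)(1-v_{\min})>v_{\min}.
$$

This is again a contradiction, so $V(x_i)\ge\gamma^2$ for all $i$. We conclude that

$$
J(\pi_n)-J(\pi')\le8\beta(1-\gamma^2)\le16\beta(1-\gamma)\le32\,\beta(1-\gamma)\,\Delta_n(\alpha).\qquad\square
$$
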